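# Exact Lagrangians and iterated logarithmic duality rates for optimal control problems governed by hemivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the nonlinear Lagrangian dual of an optimal control problem governed by a hemivariational inequality has a solution. For nonmonotone double obstacle problems with analytic data and a compact subanalytic set of controls, we prove that a Lagrangian of power type is exact in one space dimension, and also when all optimal states are regular and strictly complementary. In general this fails in every dimension $N\ge2$. For each $k$ we construct an affine problem with polynomial data and one scalar control whose duality gap is zero, but closes only like a negative power of the $k$-fold iterated logarithm. We also give a one-dimensional family with a nonsmooth superpotential on which no single Lagrangian is always exact, and a polynomial obstacle energy that violates the Łojasiewicz–Simon inequality.

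2010 *Mathematics Subject Classification:* 47J20; 49J40; 49N15; 35R35

*Keywords:* hemivariational inequality, optimal control, nonlinear Lagrangian, exact penalty, Łojasiewicz inequality

## 1. Introduction

A Lagrangian method for the control of a variational inequality replaces the inequality by the constraint that its gap function vanishes, and moves this constraint into the cost with a multiplier $d$. Rubinov, Huang and Yang [13] related the absence of a duality gap to the lower semicontinuity of the perturbation function. Zero duality gap was then proved by Zhou, Yang and Teo [21] for variational inequalities, by Wang et al. [19] for mixed quasi-variational inequalities, and by Long and Zeng [8] for quasi-hemivariational inequalities. These results describe the limit $d\to\infty$. They do not say how fast the dual values converge, or whether a finite multiplier suffices, in which case the Lagrangian is called exact.

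For strongly monotone inequalities the square root of the gap function is an exact penalty (see [10, 20]). Without monotonicity, the basic result is due to Luo, Pang, Ralph and Wu [9]: in finite dimensions, for compact subanalytic constraints, some power of the residual is an exact penalty. It rests on the Łojasiewicz inequality, whose gradient form Simon [16] extended to analytic elliptic equations. Much less is known under unilateral constraints. Colombo, Spolaor and Velichkov [5] proved a Łojasiewicz inequality for particular obstacle energies and pointed out that Simon's method does not apply. Ordinary multipliers may fail to exist for the obstacle problem [1] and for nonmonotone equations [17], but this does not exclude exact Lagrangians of power type.

In this paper we decide whether the theorem of [9] extends to nonmonotone double obstacle problems with analytic data and a compact subanalytic control set. These are hemivariational inequalities with a smooth superpotential and no smallness condition. The extension holds for the whole class if and only if the space dimension $N$ is one.

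- A power Lagrangian is exact if $N=1$, or if all optimal pairs are regular in the sense of Definition 2 (Theorem 1).
- For all $N\ge2$ and $k\ge1$ there is an affine problem with polynomial data for which the dual error of every power Lagrangian lies between two negative powers of the $k$-fold logarithm of $d$ (Theorems 2 and 3). Hence no Lagrangian built from finitely many powers, exponentials and logarithms is exact for all polynomial problems.

Theorem 2 is our main result. To our knowledge, even the failure of Hölder error bounds for obstacle problems with analytic data has not been shown before.

Section 2 collects the definitions and tools. Section 3 proves the existence of dual solutions, and Section 4 contains the main construction. Section 5 draws the consequences for duality and gives two further examples.

## 2. Preliminaries

Positive constants $c,C$ may change from line to line. We write $\exp_k$ and $\log_k$ for the $k$-fold iterates, with $\log_0$ the identity.

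Let $K$ be a closed convex subset of a Hilbert space $X$, let $A:X\to X^*$ be monotone, and let $\gamma$ be a compact linear operator from $X$ to another Hilbert space. For each control $w\in U$ let $J_w$ be a locally Lipschitz function, which includes the load, and let $J_w^\circ$ be its Clarke derivative [4]. We denote by $S(w)$ the set of $u\in K$ such that
$$\langle Au,v-u\rangle+J_w^\circ(\gamma u;\gamma v-\gamma u)\ge0,\qquad\forall v\in K.\tag{2.1}$$
The control problem is to minimize $\mathcal J:U\times K\to[1,\infty)$ subject to $u\in S(w)$. The gap function and the perturbation function are
$$g_w(u)=\sup_{v\in K}\{\langle Au,u-v\rangle-J_w^\circ(\gamma u;\gamma v-\gamma u)\},\qquad \beta(y)=\inf\{\mathcal J(w,u):g_w(u)\le y\}.$$
With this sign convention $g_w\ge0$ vanishes exactly on $S(w)$, so $\beta(0)$ is the optimal value. We assume that it is finite.

**Definition 1** (cf. [8, 13]). A *Lagrangian* is a continuous function $P:[1,\infty)\times[0,\infty)\to\mathbb R$, nondecreasing in the first variable, with $P(s,0)=s$ and $P(s,\tau)\ge\max\{s,a\tau\}$ for some $a>0$. We put $P(s,\infty)=\infty$ and
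$$F_P(d)=\inf_{w\in U,\,u\in K}P(\mathcal J(w,u),d\,g_w(u)),\qquad d>0.$$
The *duality gap is zero* if $\sup_dF_P(d)=\beta(0)$. We call $P$ *exact* if $F_P(d)=\beta(0)$ for some $d$. The *power Lagrangians* are $P_\theta(s,\tau)=(s^\theta+\tau^\theta)^{1/\theta}$, $0<\theta\le1$.

Set $\omega_P(\tau)=\max\{P(s,\tau')-s:1\le s\le3,\ 0\le\tau'\le\tau\}$. It tends to zero with $\tau$.

**Lemma 1.** *We have $\beta(\beta(0)/(ad))\le F_P(d)\le\beta(0)$. If $\beta(0)\le2$, then $F_P(d)\le\beta(y)+\omega_P(dy)$ for all $y\ge0$.*

*Proof.* Pairs with $g_w(u)>\beta(0)/(ad)$ give $P\ge\beta(0)$, and all other pairs give $P\ge\mathcal J\ge\beta(\beta(0)/(ad))$. The upper bounds follow by inserting minimizing sequences for $\beta(0)$ and $\beta(y)$. □

In Sections 3 and 4, $\Omega\subset\mathbb R^N$ is a bounded smooth domain, $X=H^1_0(\Omega)$ with $\|u\|_X=\|\nabla u\|_2$, and
$$K=\{u\in X:0\le u\le1\},\qquad A=-\Delta,\qquad J_w(u)=\int_\Omega j(x,u,w)\,dx.$$
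Here $\gamma$ is the embedding into $L^2(\Omega)$, and $j$ is continued by its tangents outside $0\le s\le1$. We use the following hypotheses.

$(H_U)$: $U\subset\mathbb R^n$ is nonempty, compact and subanalytic.

$(H_j)$: $j(x,s,w)$ is the restriction of a function that is real analytic near $\overline\Omega\times[0,1]\times U$.

$(H_{\mathcal J})$: $\mathcal J$ is Lipschitz on bounded subsets of $U\times K\subset\mathbb R^n\times X$.

With $h=\partial_sj$ and $A_wu=-\Delta u+h(\cdot,u,w)$, we have $g_w(u)=\sup_{v\in K}\langle A_wu,u-v\rangle$.

**Lemma 2.** *Under these hypotheses $S(w)\neq\varnothing$, and every sequence $(w_i,u_i)$ with $g_{w_i}(u_i)\to0$ has a subsequence converging strongly to a point of the graph of $S$. Hence the optimal pairs form a nonempty compact set, and the duality gap is zero for every $P$.*

*Proof.* A minimizer of $\frac12\|u\|_X^2+J_w(u)$ on $K$ belongs to $S(w)$. Testing with $v=0$ shows that $(u_i)$ is bounded, so we may assume $w_i\to w$ and $u_i\rightharpoonup u$. Testing with $v=u$ gives $\limsup\|u_i\|_X\le\|u\|_X$. Thus $u_i\to u$ and $u\in S(w)$. It follows that $\beta(y)\to\beta(0)$ as $y\to0$, and Lemma 1 applies. □

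**Lemma 3** ([12]). *Let $F\in L^\infty(\Omega)$. The solution $u\in K$ of $\langle-\Delta u-F,v-u\rangle\ge0$, $v\in K$, lies in $W^{2,p}(\Omega)$ for all $p<\infty$. It is characterized by*
$$-\Delta u=F\chi_{\{0<u<1\}},\qquad F\le0\text{ a.e. on }\{u=0\},\qquad F\ge0\text{ a.e. on }\{u=1\}.$$
*Solutions for two loads satisfy $|u-u'|\le(-\Delta)^{-1}|F-F'|$. The analogous statements hold without the upper obstacle.*

**Lemma 4** ([2]). *Bounded subanalytic sets are stable under finite unions, differences, products and projections. The fibres of such a set under a projection have a bounded number of connected components. If a continuous map $R$ has a compact subanalytic graph and a zero, then $\operatorname{dist}(\cdot,R^{-1}(0))\le C|R|^\theta$ for some $\theta\in(0,1]$.*

## 3. Existence of dual solutions

**Definition 2.** A pair $(\bar w,\bar u)$ with $\bar u\in S(\bar w)$ is *regular* if

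(i) $G=\{x\in\Omega:0<\bar u<1\}$ is an open set of class $C^\infty$, the set $\Gamma=\partial G\cap\Omega$ is compact, and $\nabla\bar u\ne0$ on $\partial G\cap\partial\Omega$;

(ii) $h(\cdot,0,\bar w)>0$ on the closure of $\{x\in\Omega:\bar u=0\}$, and $h(\cdot,1,\bar w)<0$ on $\{\bar u=1\}$.

**Theorem 1.** *Assume $(H_U),(H_j),(H_{\mathcal J})$. If $N=1$, or if every optimal pair is regular, then there is $\theta\in(0,1]$ such that $\beta(0)-\beta(y)\le Cy^\theta$ for all $y\ge0$, and $P_\theta$ is exact.*

The proof uses a finite-dimensional reduction in the spirit of [16]. The stability of regular free boundaries was studied in [14, 15]. We need analytic dependence, which we prove directly.

*Proof.* (i) *Reduction.* Let $\mu=1+\max|\partial_sh|$. Let $\Pi$ be the $L^2$-projection onto the space $\mathbb P$ of polynomials of degree at most $l$. By compactness of $\gamma$ we can fix $l$ so that $\mu\|v-\Pi v\|_2^2\le\frac12\|v\|_X^2$ on $X$. Then $A_w+\mu\Pi$ is strongly monotone on $K$ with constant $\frac12$.

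For $\xi\in\mathbb P$ let $T(w,\xi)$ solve the variational inequality on $K$ for the operator $u\mapsto A_wu+\mu\Pi u-\mu\xi$. The map $T$ is Lipschitz. Put $R(w,\xi)=\Pi T(w,\xi)-\xi$. If $R(w,\xi)=0$, then $T(w,\xi)\in S(w)$. For $u\in K$, strong monotonicity gives
$$\tfrac12\|u-T(w,\Pi u)\|_X^2\le g_w(u),\qquad\text{and so}\qquad|R(w,\Pi u)|\le Cg_w(u)^{1/2}.\tag{3.1}$$

Suppose that $R$ is subanalytic near $(\bar w,\Pi\bar u)$ for every optimal pair. By Lemma 4, (3.1) and compactness, there is $\theta$ such that
$$\operatorname{dist}((w,u),\operatorname{graph}S)\le Cg_w(u)^\theta$$
for all $(w,u)$ near the optimal set with $g_w(u)\le1$. By Lemma 2 this covers all pairs with $\mathcal J\le\beta(0)$ and small gap. Hence $\beta(0)-\mathcal J(w,u)\le Cg_w(u)^\theta$ for these pairs, and for all pairs after enlarging $C$. As $\mathcal J\ge1$, we also have $\beta(0)^\theta-\mathcal J^\theta\le Cg_w(u)^\theta$, so $P_\theta$ is exact. It remains to prove the subanalyticity of $R$.

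(ii) *The case $N=1$.* Let $\xi$ range over a closed ball. Put $u=T(w,\xi)$, $b=R(w,\xi)$ and $H(x,s)=h(x,s,w)+\mu b(x)$. Then $u$ is bounded in $C^{1,1}$, and $u''=H(x,u)$ on $\{0<u<1\}$. We claim that this set has a bounded number of components.

Let $I=(x_1,x_2)$ be a component with $\overline I\subset\Omega$. If $u(x_1)\ne u(x_2)$, then $|I|\ge c$. Suppose $u(x_1)=u(x_2)=0$. Then $u'(x_1)=0$, so $H(x_1,0)\ge0$. If $H(\cdot,0)\ge0$ on $I$, then $-u''\le\mu u$ there, and $|I|\ge\pi/\sqrt\mu$. Otherwise $[x_1,x_2)$ contains a boundary point of $\{H(\cdot,0)<0\}$, and by Lemma 4 the number of such points is bounded uniformly in $(w,b)$. The upper obstacle is treated in the same way, and the claim follows.

Thus there is a fixed $M$ such that $b=R(w,\xi)$ if and only if there are a partition of $\overline\Omega$ into at most $M$ intervals and a $C^1$ function $u$ with the following properties. It vanishes on $\partial\Omega$, it satisfies $\Pi u=\xi+b$, and on each interval one of three cases occurs:

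- $u=0$ and $H(\cdot,0)\ge0$;
- $u=1$ and $H(\cdot,1)\le0$;
- $u''=H(x,u)$ and $0\le u\le1$.

In the last case, $u$ and its moments are analytic functions of the endpoints, the Cauchy data and $(w,b)$, near the compact set of admissible values. So the graph of $R$ is described by finitely many analytic conditions and quantifiers over bounded sets. It is subanalytic by Lemma 4.

(iii) *Regular pairs.* By elliptic regularity $\bar u\in C^\infty(\overline G)$. Let $r$ be the signed distance to $\Gamma$, positive in $G$. Let $Y=\zeta(r)\nabla r$, where $\zeta$ is a cutoff with small support that equals $1$ near $0$, and write $Yv=Y\cdot\nabla v$. Functions on $\Gamma$ are extended as constants along normals. The spaces
$$\mathcal C^i=\{v\in C^{i,1/2}(\overline G):Yv\in C^{i,1/2}(\overline G)\},\qquad i=0,1,2,$$
are Banach algebras, and differentiation maps $\mathcal C^i$ into $\mathcal C^{i-1}$. Put
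$$\mathcal X=\{v\in\mathcal C^2:v|_{\partial G}=0,\ Yv|_\Gamma=0\},\qquad\mathcal Y=\{F\in\mathcal C^0:F|_\Gamma\in C^{1,1/2}(\Gamma)\}.$$

For small $\rho\in C^{2,1/2}(\Gamma)$, the map $\Psi=\mathrm{id}+\rho Y$ is a diffeomorphism of $\overline\Omega$. Its components lie in $\mathcal C^2$ because $Y\rho=0$. For small $v\in\mathcal X$, extended by zero, set $u=(\bar u+v)\circ\Psi^{-1}$ and
$$\mathcal F(v,\rho,w,\xi)=(A_wu+\mu\Pi u-\mu\xi)\circ\Psi\big|_G.$$

This map is analytic into $\mathcal Y$. Indeed, $(\Delta u)\circ\Psi$ is obtained from $\bar u+v$ and $(D\Psi)^{-1}\in\mathcal C^1$ by products and differentiation, so it is analytic into $\mathcal C^0$. Since $\nabla(\bar u+v)=0$ on $\Gamma$, its trace there is $|(D\Psi)^{-T}\nabla r|^2\,Y^2(\bar u+v)$, which is analytic into $C^{1,1/2}(\Gamma)$. The term $h(\Psi,\bar u+v,w)$ is analytic into $\mathcal C^2$ by Cauchy's estimates. The coefficients of $\Pi u$ are polynomials in $(v,\rho)$ after a change of variables.

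At $(0,0,\bar w,\Pi\bar u)$ the map $\mathcal F$ vanishes, and its derivative in $(v,\rho)$ is
$$\mathcal Lz=-\Delta z+\partial_sh(\cdot,\bar u,\bar w)z+\mu\Pi z,\qquad z=v-\rho\,Y\bar u.$$
On $\Gamma$ we have $Yz=-\rho\,h(\cdot,\bar u,\bar w)$ and $h\ne0$. Hence $(v,\rho)\mapsto z$ is an isomorphism onto $\{z\in\mathcal C^2:z|_{\partial G}=0\}$.

Let $F\in\mathcal Y$. Since $\mathcal L$ is coercive on $H^1_0(G)$, Schauder theory gives a unique $z\in C^{2,1/2}(\overline G)$ with $\mathcal Lz=F$ and $z|_{\partial G}=0$. Then $\Delta z\in\mathcal Y$, and $z_1=Yz$ satisfies
$$\Delta z_1=Y\Delta z+[\Delta,Y]z\in C^{0,1/2}(\overline G),\qquad Yz_1|_\Gamma=(\Delta z-z_1\Delta r)|_\Gamma\in C^{1,1/2}(\Gamma).$$
It vanishes near $\partial\Omega$. Schauder theory for the Neumann problem [7, Theorem 6.31] gives $z_1\in C^{2,1/2}(\overline G)$, so $z\in\mathcal C^2$. The derivative is therefore invertible.

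The analytic implicit function theorem solves $\mathcal F=0$ for $(v,\rho)$ as analytic functions of $(w,\xi)$. Near $\Gamma$ we have $\min\{\bar u,1-\bar u\}\ge cr^2$ in $G$, while $|v|\le C\|v\|_{C^2}r^2$. With Definition 2(i), this gives $u\in K$. The strict signs in Definition 2(ii) persist, because $\Pi u-\xi$ is small. Hence $u=T(w,\xi)$, and $R$ is analytic near $(\bar w,\Pi\bar u)$. □

## 4. Optimal control with polynomial data

**Theorem 2.** *Let $N\ge2$, $k\ge1$, $\Omega=B(0,2)$ and $U=[0,1]$. There are constants $\lambda,M>0$, $c_0\in(0,1]$, $\Lambda\ge1$ and a polynomial $f_w(x)$, affine in $w$, such that the problem with*
$$j(x,s,w)=-\frac\lambda2s^2-f_w(x)s,\qquad\mathcal J(w,u)=1+\Big(\int_\Omega u\,dx-M\Big)^2+c_0^2(1-w)^2$$
*has $\beta(0)=1+c_0^2$ and, for all small $y>0$,*
$$\Big(\log_k\frac1y\Big)^{-\Lambda}\le\beta(0)-\beta(y)\le\Big(\log_k\frac1y\Big)^{-1/\Lambda}.\tag{4.1}$$

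An optimal state will be supported on a chain of $k$ drops, the blunt end of each touching the cusp of the next. A positive control lifts the membrane at the first cusp. The disturbance always reaches the next drop, but each cusp reduces it exponentially. The last drop is at resonance, so any disturbance there destroys the solution.

Write $x=(t,z)\in\mathbb R\times\mathbb R^{N-1}$. Let $\lambda$ be the first Dirichlet eigenvalue of $\{|z|^2<t^3(1-t)\}$. Fix $Z=B(0,r_0)$, $r_0<1$, so small that
$$\cos(\sqrt\lambda\,t)\ge\tfrac12\ \text{ on }Z,\qquad\psi_0:=(-\Delta)^{-1}(\lambda\chi_Z)\le\tfrac12\ \text{ on }\Omega.\tag{4.2}$$
Put $L=-\Delta-\lambda\chi_Z$. If $O\subset\Omega$ is open and $v\in C(\overline O)$, then
$$v\ge0\text{ and }Lv\le0\text{ in }O\quad\Longrightarrow\quad\max_{\overline O}v\le2\max_{\partial O}v,\tag{4.3}$$
because $v-(\max v)\psi_0$ is subharmonic.

Let $\delta=r_0/(4k)$, $t_i=(i-k)\delta$ for $1\le i\le k$, and $t_{k+1}=1$. Define
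$$\varphi_i(t)=(t-t_i)^3(t_{i+1}-t),\qquad p_i=|z|^2-\varphi_i(t),\qquad D_i=\{p_i<0\},\qquad e_i=(t_i,0).$$
The drop $D_i$ has a cusp at $e_i$ and is smooth at $e_{i+1}$. The first eigenvalue of $D_k$ is $\lambda$. With $q=p_1\cdots p_k$, the union $D$ of the drops is $\{q<0\}$, and $\overline D\cap\{t\le\delta\}\subset B(0,r_0/2)$. Put $\varrho=|x-e_1|$ and
$$\Phi_w=\kappa\,q^m(\varrho^2-w),\qquad f_w=-\Delta\Phi_w-\lambda\Phi_w,$$
where $m$ and then $\kappa>0$ are chosen below.

**Lemma 5.** *For a large even $m\ge4$ there are $c,\nu>0$ such that*
$$f_w(x)\le-c\operatorname{dist}(x,D)^\nu\qquad\text{whenever }x\in E:=\overline\Omega\setminus\overline D\text{ and }0\le2w\le\varrho^2.$$

*Proof.* All $p_i$ are positive on $E$. Let $b_i=\nabla p_i/p_i=(b_i^t,b_i^z)$ and $b=\sum_ib_i=\nabla q/q$. We claim that
$$C|b|^2+\operatorname{div}b\ge c\varrho^{-2}\quad\text{on }E.\tag{4.4}$$
It suffices to prove this near each $x_0\in\overline E$. The vectors $b_i^z=2z/p_i$ have the same direction, so
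$$|b|\ge|b_i^z|=\frac{2|z|}{p_i}.$$
We also have
$$\operatorname{div}b_i=\frac{\Delta p_i}{p_i}-|b_i|^2\ge-\frac C{p_i^2}.$$

Suppose $x_0\notin\{e_1,\dots,e_k\}$. Then $|b|\ge c/p_i$ near $x_0$ for all $i$, which gives (4.4). Off the axis this bound follows from the first of the two inequalities. On the axis we have $t<t_1$ or $t\ge1$ at $x_0$, and there all $\varphi_i'$ are nonzero and have the same sign.

Suppose $x_0=e_i$, and put $s=|t-t_i|$. Near $e_i$ we have $\Delta p_i\ge1$ and $(\varphi_i')^2\le Cs|\varphi_i|\le Cs(|z|^2+p_i)$. Hence
$$(b_i^t)^2\le Cs\Big(|b|^2+\frac1{p_i}\Big),\qquad\operatorname{div}b_i\ge\frac{1-Cs}{p_i}-C|b|^2.$$
The only other factor that vanishes at $e_i$ is $p_{i-1}$, when $i\ge2$. Since $\varphi_{i-1}'(t_i)\ne0$,
$$p_{i-1}^{-2}\le C(b_{i-1}^t)^2\le C\big(|b|^2+(b_i^t)^2+1\big).$$
Thus $\operatorname{div}b\ge(1-Cs)/p_i-C|b|^2-C$. As $p_i\le C|x-e_i|^2$, we obtain (4.4).

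If $\varrho^2\ge2w$ and $(m-C)c\ge16$, then (4.4) gives
$$\begin{aligned}\frac{\Delta\Phi_w}{\kappa q^m}&=m(\varrho^2-w)(m|b|^2+\operatorname{div}b)+4m(x-e_1)\cdot b+2N\\&\ge\frac m2\big((m-C)\varrho^2|b|^2-8\varrho|b|+c\big)\ge0.\end{aligned}$$
Therefore $-f_w\ge\frac12\lambda\kappa q^m\varrho^2$. We conclude by applying Lemma 4 to $q$, whose zero set is $\partial D$. □

Functions $u\in K$ with $|\Delta u|\le\lambda+1$ have a common Lipschitz constant. So there is $c_0\in(0,1]$ such that $\int_\Omega u\ge4c_0$ whenever such a function takes the value $1$. Fix $\kappa$ so small that $|f_w|\le1$ and $|\Phi_w|\le\frac12$ on $\Omega$ for $w\in U$, and $M:=\int_D\Phi_0\le c_0$.

The function $\phi_w=\chi_D\Phi_w$ is of class $C^2$. Since $A_0\phi_0=-\chi_{\Omega\setminus D}f_0$, Lemma 5 shows that $\phi_0\in S(0)$. Hence $\beta(0)\le1+c_0^2$.

We shall use the fact that, for $0<\alpha<\alpha'$ and $i\ge1$, the number $\exp_i(w^{-\alpha'})$ exceeds any fixed power of $\exp_i(w^{-\alpha})$ as $w\to0$.

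**Lemma 6.** *There is $\Lambda\ge1$ such that for every small $w>0$ some $u_w\in K$ satisfies*
$$\|u_w-\phi_0\|_\infty\le Cw,\qquad g_w(u_w)\le1/\exp_k(w^{-1/\Lambda}).$$

*Proof.* Put $F_w=f_w+\lambda\chi_{\Omega\setminus Z}\phi_w$, so that $L\phi_w=\chi_DF_w$. Map $u\in L^\infty(\Omega)$ to the solution of the problem with lower obstacle $0$, no upper obstacle, and load $\lambda\chi_Zu+F_w$. By Lemma 3 and (4.2) this is a contraction with constant $\frac12$. Its fixed point $u_w\ge0$ satisfies $Lu_w\ge F_w$, with equality on $\{u_w>0\}$. Moreover $u_0=\phi_0$ and $\|u_w-\phi_0\|_\infty\le Cw$, so $u_w\in K$ for small $w$.

Let $v=u_w-\phi_w$. Then $v\ge0$ outside $D$ and $Lv\ge0$ in $D$. Applying (4.3) to $-v$ on $\{v<0\}$ gives $v\ge0$. Thus $0\le v\le\eta_0:=Cw$. Where $v>0$ and $\varrho^2>2w$ we have $u_w>0$, and hence
$$Lv=\chi_{\Omega\setminus D}f_w\le-c\operatorname{dist}(\cdot,D)^\nu.\tag{4.5}$$
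Since $A_wu_w=Lu_w-F_w-\lambda\chi_{\Omega\setminus Z}v$, we also have
$$g_w(u_w)\le\lambda\int_{\Omega\setminus Z}v\,dx.\tag{4.6}$$

**Claim.** Let $\eta$ be small and $\varepsilon=\eta^{1/(\nu+3)}$. If $\operatorname{dist}(x_0,D)\ge2\varepsilon$, and if $v\le\eta$ and $\varrho^2>2w$ on $B=B(x_0,\varepsilon)\cap\Omega$, then $v(x_0)=0$.

This is the usual nondegeneracy argument [3]. By (4.5), $\Delta v\ge c\varepsilon^\nu-\lambda\eta\ge2N\varepsilon^{\nu+1}$ on $B\cap\{v>0\}$. So $v-\varepsilon^{\nu+1}|x-x_0|^2$ is subharmonic on this set and nonpositive on its boundary. The claim follows.

Define $\eta_i=\exp(-\eta_{i-1}^{-1/(5\nu+15)})$. We show by induction that
$$v\le\eta_i\quad\text{on }\{t\ge t_i+\delta/2\},\qquad1\le i\le k.\tag{4.7}$$
Assume $v\le\eta:=\eta_{i-1}$ on $\{t\ge t_i-\delta/2\}$, which holds for $i=1$. Put $\varepsilon=\eta^{1/(\nu+3)}$ and $t_*=t_i+2\sqrt\varepsilon$. On $\{t\ge t_i+\sqrt\varepsilon/2\}$ we have $\varrho^2>2w$. Indeed, $\varepsilon>8w$ if $i=1$, and $\varrho\ge\delta$ there if $i\ge2$.

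The points of $D$ within distance $2\varepsilon$ of the slab $\{|t-t_*|\le\sqrt\varepsilon\}$ satisfy $|z|\le8\varepsilon^{3/4}$. By the Claim, $v=0$ in this slab for $|z|\ge\ell:=10\varepsilon^{3/4}$. On the remaining cylinder consider
$$\psi=2\eta\,\cos\frac{z_1}\ell\;\frac{\cosh((t-t_*)/(2\ell))}{\cosh(\sqrt\varepsilon/(2\ell))}.$$
It satisfies $-\Delta\psi=\frac34\ell^{-2}\psi\ge\lambda\psi$, and $\psi\ge v$ on the boundary of the cylinder. By (4.5) and (4.3), applied to $v-\psi$ where it is positive, $v\le\psi$ on the cylinder. Hence $v\le4\eta\exp(-\varepsilon^{-1/4}/20)$ on $\{t=t_*\}$. Applying (4.3) on $\{v>0,\ t>t_*\}$ gives
$$v\le8\eta\exp(-\varepsilon^{-1/4}/20)\le\exp(-\varepsilon^{-1/5})=\eta_i\qquad\text{for }t\ge t_*.$$
This proves (4.7).

Points of $\Omega\setminus Z$ with $t<\delta/2$ are at distance at least $\delta/2$ from $D$. There $v=0$ by the Claim with $\eta=\eta_0$. Now (4.6) and (4.7) give $g_w(u_w)\le C\eta_k$, which implies the stated bound. □

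**Lemma 7.** *There is $\Lambda\ge1$ such that, for all small $y>0$, every $(w,u)\in U\times K$ with $g_w(u)\le y$ and $\int_\Omega u\le2c_0$ satisfies $w\le(\log_k(1/y))^{-1/\Lambda}$.*

*Proof.* (i) *A supersolution.* Let $\tilde u\in K$ be the solution in Lemma 3 for the load $\lambda u+f_w$. Testing its inequality with $u$, and the gap with $\tilde u$, gives $\|u-\tilde u\|_X^2\le y$. Thus $\int_\Omega\tilde u<4c_0$, so $\tilde u<1$ and $-\Delta\tilde u\ge\lambda u+f_w$.

Since $|u-\tilde u|\le1$, we have $\|u-\tilde u\|_{2N}\le Cy^{1/(2N)}$. Take a larger ball for which $\lambda$ is not a Dirichlet eigenvalue, and solve $-\Delta\psi-\lambda\psi=\lambda(\tilde u-u)\chi_\Omega$ on it with zero boundary values. Then $\|\psi\|_{C^{1,1/2}}\le\sigma:=Cy^{1/(2N)}$. The function
$$W=\tilde u-\Phi_w+\psi+2\sigma\cos(\sqrt\lambda\,t)$$
is bounded in $C^{1,1/2}(\overline\Omega)$ by a fixed constant, and
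$$-\Delta W\ge\lambda W\ \text{ in }\Omega,\qquad W\ge-\Phi_w\ \text{ in }Z,\qquad W\ge-3\sigma\ \text{ on }\partial D_k.\tag{4.8}$$
We show that these properties force $y\ge1/\exp_k(w^{-\Lambda})$ when $w>0$ is small. This suffices, because (4.8) remains true when $w$ is decreased.

(ii) *The first cusp.* On $B(e_1,\sqrt w)$ we have $W\ge-\Phi_w\ge0$, so $W$ is superharmonic there. The mean of $-\Phi_w$ over this ball is a polynomial in $\sqrt w$ that is positive for $w>0$. Hence $W(e_1)\ge\eta_1:=w^{\nu'}$ for some fixed $\nu'>0$.

(iii) *Passage through a cusp.* Let $H\ge0$ be superharmonic in $D_i$, with $H\ge\eta-C(t-t_i)$. We claim that, on any fixed compact set $Q\subset D_i$,
$$H\ge\exp(-\eta^{-2})\qquad\text{for small }\eta.\tag{4.9}$$
Let $r=c\eta^{3/2}$ with $c$ small. The point of the axis with $t-t_i=\eta/(4C)$ can be joined to any point of $Q$ by a path of bounded length that stays at distance $5r$ from $\partial D_i$. On the ball of radius $r$ about the initial point, $H\ge\eta/2$. For points $x,x'$ of the path with $|x-x'|\le r$, the mean value inequality gives
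$$\inf_{B(x',r)}H\ge3^{-N}\inf_{B(x,r)}H.$$
At most $C\eta^{-3/2}$ such steps are needed, which proves (4.9).

Note that $|z|\le t-t_i$ on $\overline D_i$. So $W(e_i)\ge\eta$ implies $W\ge\eta-C(t-t_i)$ on $\overline D_i$.

(iv) *Passage to the next drop.* Let $i<k$ and $W(e_i)\ge\eta_i$. Since $\overline D_i\subset Z$, we have $W\ge0$ on $\partial D_i$. By (4.3), $W\ge0$ in $D_i$, so $W$ is superharmonic there. Put $\eta'=\exp(-\eta_i^{-2})$. By (4.9) and Hopf's barrier in an interior ball at $e_{i+1}$,
$$W(t_{i+1}-s,0)\ge c\eta's\qquad\text{for }0<s<s_0,$$
with $s_0$ fixed. By (4.8), $W(t_{i+1}+s,0)\ge-Cs^2$. The $C^{1,1/2}$ bound now gives $2W(e_{i+1})\ge c\eta's-Cs^{3/2}$. Taking $s$ to be a small multiple of $\eta'^2$, we get
$$W(e_{i+1})\ge c\eta'^3\ge\eta_{i+1}:=\exp(-\eta_i^{-3}).$$

(v) *Resonance.* Let $H$ be harmonic in $D_k$ with $H-W\in H^1_0(D_k)$, and let $\phi>0$ be the first eigenfunction of $D_k$. By (4.8),
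$$0\le\int_{D_k}(\nabla W\cdot\nabla\phi-\lambda W\phi)=\lambda\int_{D_k}(W-H)\phi-\lambda\int_{D_k}W\phi=-\lambda\int_{D_k}H\phi.$$
The weak maximum principle gives $H\ge-3\sigma$ and $H\ge\eta_k-C(t-t_k)$. Thus (4.9) applies to $H+3\sigma$, and
$$3\sigma\int_{D_k}\phi\ge\int_{D_k}(H+3\sigma)\phi\ge c\exp(-\eta_k^{-2}).$$
With the recursion for $\eta_i$, this yields $y\ge1/\exp_k(w^{-\Lambda})$ for a large $\Lambda$. □

*Proof of Theorem 2.* If $\mathcal J(w,u)\le1+c_0^2$, then $\int_\Omega u\le2c_0$. Lemma 7 therefore gives
$$\beta(y)\ge1+c_0^2-2c_0^2(\log_k(1/y))^{-1/\Lambda}.$$
Since $\beta(y)\le\beta(0)\le1+c_0^2$, it follows that $\beta(0)=1+c_0^2$.

Next take $w=(\log_k(1/y))^{-\Lambda}$ in Lemma 6. Then $g_w(u_w)\le y$, and
$$\beta(y)\le1+Cw^2+c_0^2(1-w)^2\le\beta(0)-c_0^2w.$$
Increasing $\Lambda$ absorbs the constants and gives (4.1). □

*Remark 1.* The proof is unchanged if $K$ is intersected with a large ball of $X$, since $\phi_0$, $u_w$ and $\tilde u$ are uniformly bounded. So the example also fits the bounded setting of [8].

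*Remark 2.* Replace $K$ by a polytope in a finite-dimensional subspace, as in a finite element method. The residual $u-\operatorname{proj}_K(u-A_wu)$ is then piecewise affine in $(w,u)$, and its squared norm is at most $g_w(u)$. By Robinson's error bound [11], $P_{1/2}$ is exact for each such discretization. The behaviour (4.1) belongs to the continuous problem alone.

## 5. Corollaries and further examples

We first return to the dual problem.

**Theorem 3.** *(i) Let $P$ be a Lagrangian with $\omega_P(\tau)\le(\log_{k-1}(1/\tau))^{-\theta}$ for some $\theta>0$ and all small $\tau$. This includes every power Lagrangian. Then $P$ is not exact for the problem of Theorem 2, and for some $\Lambda'\geq1$ and all large $d$,*
$$(\log_kd)^{-\Lambda'}\le\beta(0)-F_P(d)\le(\log_kd)^{-1/\Lambda'}.$$

*(ii) Every Lagrangian definable in $\mathbb R_{\mathrm{an},\exp}$ satisfies the assumption of (i) for some $k$. This includes every Lagrangian given by a finite formula in algebraic operations, powers, exponentials, logarithms and maxima.*

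*Proof.* (i) By Lemma 1 and (4.1),
$$\beta(0)-F_P(d)\ge(\log_k(1/y))^{-\Lambda}-(\log_{k-1}(1/(dy)))^{-\theta}$$
whenever $y$ and $dy$ are small. For fixed $d$ the right side is positive for small $y$, so $P$ is not exact. The choice $y=d^{-2}$ gives the lower bound. The first inequality of Lemma 1 and (4.1) give the upper bound.

(ii) Every function of one variable definable in $\mathbb R_{\mathrm{an},\exp}$ is eventually smaller than some $\exp_l$ [6]. Apply this to $s\mapsto\inf\{R\ge1:\omega_P(1/R)\le1/s\}$. It gives $\omega_P(\tau)\le1/\log_l(1/\tau)$ for small $\tau$. □

*Remark 3.* The load in Theorem 2 vanishes on the free boundary. We do not know whether condition (ii) of Definition 2 alone gives an exact power Lagrangian. Nor do we know whether every problem satisfying $(H_U),(H_j),(H_{\mathcal J})$ obeys the upper bound in (4.1) for some $k$.

If the superpotential has a concave kink, no Lagrangian works for all problems, even in one dimension. For $\alpha\in(0,1)$ consider (2.1) on $X=H^1_0(0,1)\times\mathbb R$, with a single control value and
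$$K=\{(u,\xi):\|u'\|_2\le1,\ 0\le\xi\le1\},\qquad A(u,\xi)=(-u'',0),$$
$$J(\gamma(u,\xi))=-\int_0^1|u|\,dx+\xi\,u(\alpha)^2,\qquad\mathcal J(u,\xi)=2-\xi\|u\|_2^2.$$
Here $\gamma(u,\xi)=(u,u(\alpha),\xi)\in L^2(0,1)\times\mathbb R^2$. The use of well-approximable numbers to produce arbitrary rates goes back at least to [18].

**Theorem 4.** *Let $P$ be any Lagrangian and let $\psi(d)>0$ tend to zero as $d\to\infty$. For a residual set of $\alpha\in(0,1)$, the problem above has zero duality gap, $P$ is not exact, and*
$$\limsup_{d\to\infty}\frac{\beta(0)-F_P(d)}{\psi(d)}=\infty.$$

*Proof.* Weak limits of sequences whose gap tends to zero solve (2.1), since $\gamma$ is compact and $J^\circ$ is upper semicontinuous. The set $K$ is bounded and $\mathcal J$ is weakly continuous on it. So the duality gap is zero by Lemma 1.

Let $\alpha$ be irrational and let $(u,\xi)$ be a solution with $\xi>0$. Testing with $(u,0)$ gives $u(\alpha)=0$. Testing with $(0,\xi)$ gives $\|u'\|_2^2\le\|u\|_1\le\frac12\|u'\|_2$. Thus the ball constraint is inactive, and $-u''\in\operatorname{Sign}u$, where $\operatorname{Sign}0=[-1,1]$.

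It follows that $\frac12u'^2+|u|$ is constant. Hence $u=0$ or $u=\pm u_n$, where $u_n$ consists of $n$ congruent parabolic arcs of alternating sign with zeros at the points $i/n$. Since $u(\alpha)=0$, we get $u=0$. Therefore $\beta(0)=2$.

On the other hand,
$$\mathcal J(u_n,1)=2-\frac1{120n^4},\qquad g(u_n,1)\le3|u_n(\alpha)|\le2\operatorname{dist}(\alpha,\tfrac1n\mathbb Z).$$
Choose $d_n\ge n$ with $\psi(d_n)\le n^{-5}$, and then $\varepsilon_n>0$ with $\omega_P(2d_n\varepsilon_n)\le1/(240n^4)$. The irrational $\alpha$ with $\operatorname{dist}(\alpha,\frac1n\mathbb Z)<\varepsilon_n$ for infinitely many $n$ form a residual set. For such $\alpha$ and $n$, we have $F_P(d)\le2-1/(240n^4)$ for all $d\le d_n$. Both remaining assertions follow. □

Finally, the constrained Łojasiewicz inequality of [5] does not extend to all polynomial obstacle energies. Our example couples a membrane to one scalar unknown. Let $Q=(0,1)\times(-1,1)$, with coordinates $(t,z)$. Let $\mathcal K$ be the cone of all $(u,s)\in H^1(Q)\times\mathbb R$ with $u\ge0$, $s\ge0$ and $u=0$ on $\partial Q\setminus\{t=1\}$. Put
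$$\mathcal E(u,s)=\int_Q\Big(\frac12|\nabla u|^2+(z^2-s^2)u\Big)-\frac s6\int_{-1}^1(3s^2-z^2)u(1,z)\,dz+c_1s^7-c_2s^8.$$
As in [5], the slope at $\xi\in\mathcal K$ is
$$\|\nabla\mathcal E(\xi)\|_{\mathcal K}=\sup_{\xi'\in\mathcal K\setminus\{\xi\}}\frac{(\mathcal E'(\xi)(\xi-\xi'))_+}{\|\xi-\xi'\|_{L^2\times\mathbb R}}.$$

**Theorem 5.** *For suitable real $c_1,c_2$, the origin is a strict local minimizer of $\mathcal E$ on $\mathcal K$, and*
$$0<\min_u\mathcal E(u,s)\le Ce^{-1/(4s)}\qquad\text{for }0<s<\tfrac14.$$
*No inequality $\mathcal E^\theta\le C\|\nabla\mathcal E\|_{\mathcal K}$ with $0<\theta<1$ holds near the origin.*

*Proof.* For $\ell>4$ let $Q_\ell=(0,\ell)\times(-4,4)$. Let $e(\ell)$ be the minimum, and $U_\ell$ the minimizer, of
$$\int_{Q_\ell}\Big(\frac12|\nabla U|^2+(z^2-1)U\Big)-\frac16\int_{-4}^4(3-z^2)U(\ell,z)\,dz$$
over all $U\ge0$ that vanish on the three sides other than $\{t=\ell\}$.

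Where the function $V_\rho=\frac1{12}(\rho(t)-z^2)_+^2$ is positive, it satisfies
$$\Delta V_\rho=z^2-\frac\rho3+\frac{\rho'^2+(\rho-z^2)\rho''}6,\qquad\partial_tV_\rho=\frac{(\rho-z^2)\rho'}6.$$
It is therefore a supersolution for $\rho=6+6e^{(t-\ell)/\sqrt6}$ and a subsolution for $\rho=3+t-\ell$. By comparison, $U_\ell\le12$, $U_\ell=0$ for $z^2\ge12$, and $U_\ell(\ell,\cdot)\ge V_3$. Hence $u_s(x)=s^4U_{1/s}(x/s)$, extended by zero, minimizes $\mathcal E(\cdot,s)$, and
$$\epsilon(s):=\mathcal E(u_s,s)=s^8\big(e(1/s)+c_1/s-c_2\big).\tag{5.1}$$

Let $H(t)=\int(-\frac12U_t^2+\frac12U_z^2+(z^2-1)U)\,dz$, with $U=U_\ell$. Away from $\{t=\ell\}$ we have $U\in W^{2,p}$, and
$$H'(t)=\int(-\Delta U+z^2-1)U_t\,dz=0,$$
because $U_t=0$ a.e. on $\{U=0\}$. Rescaling $t$ to a fixed interval and differentiating the minimum, we find
$$e'(\ell)=\frac1\ell\int_0^\ell H\,dt=H(0)=-\tau(\ell),\qquad\tau(\ell):=\frac12\int(\partial_tU_\ell(0,z))^2dz.$$

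For $\ell'>\ell$, the functions $|U_\ell-U_{\ell'}|$ and $(U_\ell-V_3)_+$ are subharmonic in $Q_\ell$ and vanish on three sides. So they are at most $24\cos(z/4)\sinh(t/4)/\sinh(\ell/4)$. Consequently $U_\ell$ converges to a solution $U_\infty\le V_3$ of the same obstacle problem on the half-strip, and
$$|\tau(\ell)-c_1|\le Ce^{-\ell/4},\qquad c_1:=\frac12\int(\partial_tU_\infty(0,z))^2dz.$$

On $\{t=\ell\}$ we have $U_\ell\ge V_3\ge U_\infty$, so $U_\ell\ge U_\infty$ in $Q_\ell$. In $Q_\ell\cap\{|z|<1\}$ all three functions are positive, so their differences are harmonic. The strong maximum principle gives $U_\infty(\ell,0)<V_3(0)$. Hopf's lemma then gives $\partial_tU_\ell(0,z)>\partial_tU_\infty(0,z)\ge0$ for $|z|<1$. Thus $\tau(\ell)>c_1$, and for a suitable $c_2$,
$$e(\ell)+c_1\ell-c_2=\int_\ell^\infty(\tau-c_1)\in(0,Ce^{-\ell/4}].$$
With (5.1) this proves the two-sided bound. Since $\mathcal E(u,0)>0$ for $u\ne0$, the origin is a strict local minimizer.

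Finally, $u_s\to0$ in $H^1(Q)$ as $s\to0$, and the slope at $(u_s,s)$ is at most $|\partial_s\mathcal E(u_s,s)|=|\epsilon'(s)|$. The inequality in question would give $\epsilon^\theta\le C|\epsilon'|$ for small $s$. Then $\epsilon'>0$ and $\epsilon(s)^{1-\theta}\ge cs$, which contradicts the exponential bound. □

## References

[1] M. Bergounioux and F. Mignot, "Optimal control of obstacle problems: existence of Lagrange multipliers," *ESAIM Control Optim. Calc. Var.*, vol. 5, pp. 45–70, 2000.

[2] E. Bierstone and P. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, pp. 5–42, 1988.

[3] L. Caffarelli, "The obstacle problem revisited," *J. Fourier Anal. Appl.*, vol. 4, pp. 383–402, 1998.

[4] F. Clarke, *Optimization and Nonsmooth Analysis*. New York: Wiley, 1983.

[5] M. Colombo, L. Spolaor, and B. Velichkov, "On the asymptotic behavior of the solutions to parabolic variational inequalities," *J. Reine Angew. Math.*, vol. 768, pp. 149–182, 2020.

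[6] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, vol. 85, pp. 19–56, 1994.

[7] D. Gilbarg and N. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Berlin: Springer, 2001.

[8] F. Long and B. Zeng, "Lagrangian methods for optimal control problems governed by quasi-hemivariational inequalities," *Miskolc Math. Notes*, vol. 21, pp. 969–982, 2020.

[9] Z.-Q. Luo, J.-S. Pang, D. Ralph, and S.-Q. Wu, "Exact penalization and stationarity conditions of mathematical programs with equilibrium constraints," *Math. Program.*, vol. 75, pp. 19–76, 1996.

[10] P. Marcotte and D. Zhu, "Exact and inexact penalty methods for the generalized bilevel programming problem," *Math. Program.*, vol. 74, pp. 141–157, 1996.

[11] S. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Program. Study*, vol. 14, pp. 206–214, 1981.

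[12] J.-F. Rodrigues, *Obstacle Problems in Mathematical Physics*. Amsterdam: North-Holland, 1987.

[13] A. Rubinov, X. Huang, and X. Yang, "The zero duality gap property and lower semicontinuity of the perturbation function," *Math. Oper. Res.*, vol. 27, pp. 775–791, 2002.

[14] D. Schaeffer, "A stability theorem for the obstacle problem," *Adv. Math.*, vol. 17, pp. 34–47, 1975.

[15] S. Serfaty and J. Serra, "Quantitative stability of the free boundary in the obstacle problem," *Anal. PDE*, vol. 11, pp. 1803–1839, 2018.

[16] L. Simon, "Asymptotics for a class of non-linear evolution equations, with applications to geometric problems," *Ann. of Math.*, vol. 118, pp. 525–571, 1983.

[17] B. Vexler, "Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations," arXiv:2611.36641, 2026.

[18] T. Vijayaraghavan, "Sur la croissance des fonctions définies par les équations différentielles," *C. R. Acad. Sci. Paris*, vol. 194, pp. 827–829, 1932.

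[19] Z. Wang, Z. Chen, Z. Chen, and S. Yao, "Lagrangian methods for optimal control problems governed by a mixed quasi-variational inequality," *Optim. Lett.*, vol. 12, pp. 1357–1371, 2018.

[20] J. Ye, D. Zhu, and Q. Zhu, "Exact penalization and necessary optimality conditions for generalized bilevel programming problems," *SIAM J. Optim.*, vol. 7, pp. 481–507, 1997.

[21] Y. Zhou, X. Yang, and K. Teo, "Optimal control problems governed by a variational inequality via nonlinear Lagrangian methods," *Optimization*, vol. 55, pp. 187–203, 2006.
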